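\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Bt}{{\bm\theta}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\allowdisplaybreaks

\begin{document}

\title{When Separation Is Optimal for the Phase-Incoherent Interference Channel, with Results for Two Relay Networks}
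\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless transmission of two correlated finite-alphabet memoryless sources, at one channel use per source letter, over Gaussian networks whose phase shifts are known to the receivers only. Saffar, Alian and Mitran treated several such networks under gain conditions and conjectured that separate source and channel coding is optimal for all gains. We take separation in its classical sense, in which a source coding rate region must meet a capacity region, and we allow private, crossed and common messages. For the two-user interference channel with nonzero direct gains, we determine exactly the gains at which separation is optimal for every source pair: each cross link must be absent or strong, and the interference must not be strictly very strong. The conjecture is therefore false whenever a cross link is weak but nonzero, and even on part of the strong interference regime. For suitable gains and sources, separation needs more channel uses than joint coding by any prescribed factor below $3/2$, on both the interference channel and the interference relay channel. In contrast, for the multiple access relay channel in which one encoder knows both sources, we prove that separation is optimal for all gains, provided that this encoder has a nonzero link to the destination.
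\end{abstract}

\section{Introduction}

Wireless transmitters seldom know the phases with which their signals arrive. This lack of synchronism removes the most obvious benefit of correlated data, since transmitters that observe similar sources can no longer make their signals add coherently. It is natural to ask whether it removes every benefit beyond compression, so that source codes and channel codes may be designed separately.

Without phase uncertainty, separation is not optimal in general. Cover, El Gamal and Salehi \cite{CES} showed this for the multiple access channel (MAC), and Liu and Chen \cite{LC} gave an example for a discrete interference channel (IC). For the phase-incoherent (PI) Gaussian MAC, however, Abi Abdallah, Knopp and Caire \cite{AKC} proved that Slepian--Wolf coding \cite{SW} followed by channel coding is optimal at all gains. Murin, Dabora and G\"und\"uz \cite{MDG} obtained a similar theorem for the phase fading multiple access relay channel (MARC) with strong links to the relay.

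The work closest to ours is that of Saffar, Alian and Mitran \cite{SAM}. Under gain conditions, they treated the MARC with unidirectional non-causal or causal cooperation (UNCC-MARC and UCC-MARC), the IC, and the interference relay channel (IRC). Further asynchronous models were studied in \cite{Thesis,SKM}. Write $a_{ik}$ for the signal-to-noise ratio from transmitter $i$ to receiver $k$, and let $C(x)=\log(1+x)$. The result of \cite{SAM} for the IC is the following.\footnote{The gain conditions are printed in \cite{SAM} with the inequalities reversed. The proof there uses Sato's argument \cite{Sato}, which needs the direction given here.}

\begin{theorem}[{\cite[Thm.~5]{SAM}}]\label{th:old}
Let $a_{12}\ge a_{11}$ and $a_{21}\ge a_{22}$. If $(U,V)$ can be reliably sent over the PI-IC, then
\[
H(U|V)\le C(a_{11}),\qquad H(V|U)\le C(a_{22}),\qquad H(U,V)\le\min_{k=1,2}C(a_{1k}+a_{2k}).
\]
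The strict forms of these inequalities are sufficient.
\end{theorem}

It was conjectured in \cite{SAM} that separation is optimal for all of these networks at all gains. The difficulty is that, without gain conditions, even the capacity regions are unknown. We decide the conjecture for three of the four networks, without computing those regions.
\begin{itemize}
\item {\em PI-UNCC-MARC.} Separation is optimal for all gains, as long as the encoder that knows both sources has a nonzero link to the destination (Theorem~\ref{th:marc}). This removes both gain conditions from the separation statement of \cite[Thm.~3]{SAM}.
\item {\em PI-IC.} This is our main result (Theorem~\ref{th:ic}). For nonzero direct gains, separation is optimal for every source pair if and only if each cross link is absent or strong and the interference is not strictly very strong. For suitable gains covered by Theorem~\ref{th:old}, separation loses any prescribed factor below $3/2$ in channel uses (Corollary~\ref{cor:low}).
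\item {\em PI-IRC.} The conjecture is false. For any fixed relay links, there are direct gains, cross gains and sources for which separation loses any prescribed factor below $3/2$ (Theorem~\ref{th:irc}).
\end{itemize}

Throughout, separation means that the two codes meet at an interface of reliably delivered messages. This is the {\em informational} separation of \cite{Tuncel,GEGP}. Those papers show that it can fail when receivers with side information decode a common transmission, even though a weaker {\em operational} separation holds. Our negative results concern the informational notion and need no side information. They hold even if the interface has a message for every set of transmitters and every set of receivers.

Our joint codes use the correlation preserving mappings of \cite{CES}, with a phase modulation that keeps the received signals exactly Gaussian. Sources with an almost common part, which appear in most of our examples, go back to Dueck \cite{Dueck}, and were used for discrete interference channels by Padakandla \cite{Pad}.

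Section~\ref{sec:model} gives the models and two lemmas. Sections~\ref{sec:marc}, \ref{sec:ic} and \ref{sec:irc} treat the PI-UNCC-MARC, the PI-IC and the PI-IRC. Section~\ref{sec:con} concludes.

\section{Network Models and Key Lemmas}\label{sec:model}

The pairs $(U_t,V_t)$ are i.i.d.\ on a finite alphabet. Bold letters denote blocks, and logarithms are natural. We normalize powers and noises. Thus a link with amplitude gain $g$, transmit power $P$ and noise power $N$ has the single parameter $a=g^2P/N$. All noises are independent $\CN(0,1)$. The vector $\Bt$ of phases is constant over the block, unknown to the transmitters and known to the receivers. A relay's input is a function of its past observations and of the phases of its incoming links. Every input of length $n$ satisfies $\Ex\|\bX_i\|^2\le n$ for every $\Bt$.

\subsection{Interference Channel (IC)}
Transmitter 1 observes $\bU$ and transmitter 2 observes $\bV$. Receiver 1 wants $\bU$ and receiver 2 wants $\bV$. The outputs are
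\begin{equation}\label{eq:ic}
Y_k=\sqrt{a_{1k}}\,e^{j\theta_{1k}}X_1+\sqrt{a_{2k}}\,e^{j\theta_{2k}}X_2+Z_k,\qquad k=1,2.
\end{equation}
We assume $a_{11},a_{22}>0$ and put $D_k=a_{1k}+a_{2k}$. The cross link $a_{21}$ is {\em absent} if $a_{21}=0$, {\em weak} if $0<a_{21}<a_{22}$, and {\em strong} if $a_{21}\ge a_{22}$. The link $a_{12}$ is compared with $a_{11}$ in the same way. The {\em mirror image} of a statement is obtained by exchanging the two users.

\subsection{Interference Relay Channel (IRC)}
A relay observes
\begin{equation}\label{eq:relay}
Y_r=\sqrt{a_{1r}}\,e^{j\theta_{1r}}X_1+\sqrt{a_{2r}}\,e^{j\theta_{2r}}X_2+Z_r,
\end{equation}
and the term $\sqrt{a_{rk}}\,e^{j\theta_{rk}}X_r$ is added to \eqref{eq:ic}.

\subsection{MARC with Unidirectional Non-Causal Cooperation (UNCC-MARC)}
Transmitter 1 observes $(\bU,\bV)$, transmitter 2 observes $\bV$, and the relay observes \eqref{eq:relay}. A single destination wants both sources and observes
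\[
Y=\sqrt{a_1}\,e^{j\theta_1}X_1+\sqrt{a_2}\,e^{j\theta_2}X_2+\sqrt{a_r}\,e^{j\theta_r}X_r+Z.
\]

\subsection{Reliable Communication and Separation}

As in \cite{SAM}, a source pair {\em can be reliably sent} if there are codes that map $n$ source letters to $n$ channel uses and whose block error probability tends to zero uniformly in $\Bt$.

For the IC and the IRC, consider nine messages $M_{ik}$, $i,k\in\{0,1,2\}$. Message $M_{ik}$ takes $e^{nR_{ik}+o(n)}$ values, is known to transmitter $i$, and is delivered to receiver $k$. The index $0$ means ``both''. We write $M_0=(M_{00},M_{01},M_{02})$ for the messages shared by the transmitters. The total rate delivered to receiver $k$ is
\[
T_k=\sum_{i=0}^2(R_{i0}+R_{ik}),\qquad k=1,2.
\]

\begin{definition}\label{def:sep}
The {\em capacity region} $\cC$ is the closure of the set of vectors $R=(R_{ik})$ at which independent uniform messages can be delivered with average error probability tending to zero uniformly in $\Bt$.

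The {\em source coding region} $\cR(U,V)$ is the closure of the set of vectors $R$ for which there are source codes of the following form. Encoder 1 computes the indices $M_{1k}$ and a version of $M_0$ from $\bU$. Encoder 2 computes the indices $M_{2k}$ and a version of $M_0$ from $\bV$. With probability tending to one, the two versions agree and each receiver recovers its source from the indices delivered to it.

The pair $(U,V)$ is {\em separable} if $\cR(U,V)\cap\cC\ne\emptyset$. {\em Separation is optimal} for a channel if every pair that can be reliably sent is separable.
\end{definition}

With $\kappa$ channel uses per source letter, the corresponding requirement for separate coding is $\cR(U,V)\cap\kappa\cC\neq\emptyset$.

\subsection{Key Lemmas}

We use two known facts. The first is the observation behind \cite{AKC,SAM}. If the phases in \eqref{eq:ic} are drawn independently and uniformly, then $\Ex\|\bY_k\|^2\le n(1+D_k)$, however the inputs are correlated. Hence
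\begin{equation}\label{eq:sum}
I(\bX_1,\bX_2;\bY_k|\Bt)\le nC(D_k).
\end{equation}
The second is due to Guo, Shamai and Verd\'u \cite{GSV}. Let $\bX$ have finite second moment, and let $\bZ$ be standard Gaussian noise independent of $(\bX,L)$. Then $\varphi(\gamma)=I(\bX;\sqrt\gamma\,\bX+\bZ|L)$ is nondecreasing and concave, with $\varphi(0)=0$. In particular, it is continuous for $\gamma>0$, and
\begin{equation}\label{eq:conc}
\varphi(a)\ge\min\{1,a/b\}\,\varphi(b),\qquad a\ge0,\ b>0.
\end{equation}

The first lemma says that the information carried by a weak modulation is almost linear in the signal-to-noise ratio.

\begin{lemma}\label{lem:weak}
Let $B\in[-1,1]$ and $L$ take finitely many values. Let $W,Z\sim\CN(0,1)$ be independent of each other and of $(B,L)$, and put
\[
J_L(\gamma)=I(B;\sqrt\gamma\,BW+Z\,|\,L,W).
\]
Then, for $0\le\gamma\le1/16$,
\[
\gamma\,\Ex[\Var(B|L)]-32\gamma^2\,\Ex[\Var(B|L)^2]\le J_L(\gamma)\le\gamma\,\Ex[\Var(B|L)].
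\]
\end{lemma}

\begin{IEEEproof}
Condition on $L=\ell$ and $W=w$, and let $\xi=\sqrt\gamma\,w(B-\Ex[B|\ell])$. Then $\Ex\xi=0$, $|\xi|\le2\sqrt\gamma|w|$, and
\[
I(\xi;\xi+Z)=\Ex|\xi|^2-D(P_{\xi+Z}\|P_Z).
\]
The divergence is nonnegative. It is at most the $\chi^2$ divergence, which equals $\Ex\, e^{2\Re(\xi\bar\xi')}-1$ for an independent copy $\xi'$ of $\xi$. Since $e^x\le1+x+x^2e^{|x|}/2$, this is at most $2\gamma^2\Var(B|\ell)^2|w|^4e^{8\gamma|w|^2}$. Now average over $(\ell,w)$, using $\Ex[|W|^4e^{8\gamma|W|^2}]=2(1-8\gamma)^{-3}\le16$.
\end{IEEEproof}

The second lemma is a standard strong data processing inequality (cf.\ \cite{AG}). It says that a fixed fraction of any digital description of one source is useless for the other.

\begin{lemma}\label{lem:sdpi}
Let $K$ be a function of $U$ and also a function of $V$. Suppose that, for some $q\in(0,1)$,
\begin{equation}\label{eq:noisy}
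p(u,v|k)\ge q\,p(u|k)\,p(v|k)\quad\text{for all }u,v,k.
\end{equation}
Then $H(M|\bU)\ge qH(M|\bK)$ for every function $M$ of $\bV$. The mirror image also holds.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:noisy}, $\bU$ can be generated from $\bV$ as follows. Put each position in a set $\cA$ independently with probability $1-q$. For $t\notin\cA$, draw $U_t$ from $p(\cdot|K_t)$. For $t\in\cA$, draw it from a suitable kernel that depends on $V_t$. The $V_t$ are independent given $\bK$, so
\[
I(M;\bU|\bK)\le I(M;V_\cA|\bK,\cA)\le\Ex\sum_{t\in\cA}I(M;V_t|V^{t-1},\bK)=(1-q)H(M|\bK).
\]
Subtracting from $H(M|\bK)$ gives the claim.
\end{IEEEproof}

A {\em $q$-perturbed pair} with law $\pi$ is a pair $(S_1,S_2)$ in which $S_1\sim\pi$, and $S_2$ equals $S_1$ with probability $1-q$ and is otherwise a fresh sample of $\pi$. Such a pair satisfies \eqref{eq:noisy} with constant $K$. For fixed $\pi$, Fano's inequality gives
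\[
H(S_1|S_2)=H(S_2|S_1)=O(q\log(1/q))\quad\text{as }q\to0.
\]
Condition \eqref{eq:noisy} is preserved if an independent component is appended to one source, or to both sources and to $K$. A finite-alphabet variable can have any prescribed entropy, so we use such components freely to adjust entropies.

\section{UC-MARC with Non-Causal Side Information}\label{sec:marc}

Let $\cC_{\rm u}$ be the capacity region of the PI-UNCC-MARC for two messages, defined as in Definition~\ref{def:sep}. The message of rate $R_1$ is known to transmitter 1, and the message of rate $R_2$ is known to both transmitters. Describing $\bV$, and then $\bU$ given $\bV$, is possible at any rates $R_2>H(V)$ and $R_1>H(U|V)$. The following is therefore a separation theorem.

\begin{theorem}\label{th:marc}
{\em Reliable communication over a PI-UNCC-MARC}: Let $a_1>0$, and let the other gains be arbitrary. If $(U,V)$ can be reliably sent, then
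\[
\big(H(U|V),H(V)\big)\in\cC_{\rm u}.
\]
Conversely, if $H(V)>0$ and $(H(U|V)+\delta,H(V)+\delta)\in\cC_{\rm u}$ for some $\delta>0$, then $(U,V)$ can be reliably sent.
\end{theorem}

For a discrete MAC without a relay, the analogous result is in \cite{DPV}. No formula for $\cC_{\rm u}$ is available, so we turn a joint code into a channel code by simulating the sources, in the spirit of \cite{TCDS}. The conversion has to work for all phases at once.

\subsection{Converse}

Fix $\delta>0$. Let $\cA$ be the set of pairs $(\bu,\bv)$ for which $-\frac1n\log p(\bv)$ is within $\delta$ of $H(V)$ and $-\frac1n\log p(\bu|\bv)$ is within $\delta$ of $H(U|V)$. Choose positive $\eta_n\to0$ with $P(\cA^c)\le\eta_n^2$. By Markov's inequality, the set $\mathcal B=\{\bv:P(\cA|\bv)\ge1-\eta_n\}$ has probability at least $1-\eta_n$.

Take message sets of sizes $N_1=\lceil e^{n(H(U|V)+2\delta)}\rceil$ and $N_2=\lceil e^{n(H(V)+2\delta)}\rceil$. Map the second message into $\mathcal B$ so that each $\bv$ has at most $\lceil N_2p(\bv)/(1-\eta_n)\rceil$ preimages. For each $\bv\in\mathcal B$, map the first message into $\{\bu:(\bu,\bv)\in\cA\}$ so that each $\bu$ has at most $\lceil N_1p(\bu|\bv)/(1-\eta_n)\rceil$ preimages. Both maps exist, because the quotas sum to at least $N_2$ and $N_1$ respectively.

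On $\cA$, both $N_2p(\bv)$ and $N_1p(\bu|\bv)$ lie in $[e^{n\delta},2e^{3n\delta}]$. Uniform messages therefore produce each pair $(\bu,\bv)$ with probability at most $(1+o(1))p(\bu,\bv)$, uniformly in the pair. Moreover, each pair comes from $O(e^{6n\delta})$ message pairs.

Run the given joint code on the simulated sources. For every $\Bt$, the error probability and the three expected energies grow by a factor of at most $1+o(1)$. Then, with the other nodes silent, transmitter 1 identifies the message pair among the preimages of $(\bu,\bv)$, using $\lceil7n\delta/C(a_1)\rceil$ further channel uses. Finally, $\lceil n\delta\rceil$ silent uses restore the power constraints. The resulting rates tend to $(H(U|V),H(V))$ as $\delta\to0$.

\subsection{Achievability}

Choose an achievable pair $(R_1,R_2)$ and $\zeta>0$ with $(1-\zeta)R_1>H(U|V)$ and $(1-\zeta)R_2>H(V)$. Then $m$ source letters can be compressed, with vanishing error probability, into the message sets of a channel code of length $\lfloor(1-\zeta)m\rfloor$. Let $N_1,N_2$ be the sizes of these sets. The indices need not be uniform, so we scramble them.

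Let $p_*=\max_vp(v)<1$, and choose an integer $c$ with $N_1N_2p_*^{cm}\to0$. Assign the sequences in $\mathcal V^{cm}$ one at a time to the currently least probable element of $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. This defines a key, known to both transmitters, that takes each value with probability at most $(1+o(1))/(N_1N_2)$.

For a fixed integer $b$, put $m=\lfloor n/(b+c)\rfloor$, and split the $n$ source letters into $b$ blocks of length $m$ and a remainder. The key is computed from the remainder. Transmitter 1 sends the remainder of both sources directly, in at most $c'm$ channel uses, where $c'$ does not depend on $b$ once $m$ is large. Each of the $b$ blocks is compressed, shifted by the key and channel coded.

The key is independent of the blocks. So in each block, the error probability and the expected energies are at most $1+o(1)$ times those for uniform messages, for every $\Bt$. If $b>c'/\zeta$, the total length and all expected energies are below $n$ for large $n$. This completes the proof of Theorem~\ref{th:marc}.

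\section{Interference Channel}\label{sec:ic}

\begin{theorem}\label{th:ic}
{\em Separation over a PI-IC}: Let $a_{11},a_{22}>0$. Separation is optimal for the PI-IC if and only if both of the following hold:
\begin{align}
&a_{12}\in\{0\}\cup[a_{11},\infty)\quad\text{and}\quad a_{21}\in\{0\}\cup[a_{22},\infty),\label{eq:A}\\
&a_{12}\le a_{11}(1+a_{22})\quad\text{or}\quad a_{21}\le a_{22}(1+a_{11}).\label{eq:B}
\end{align}
Moreover, under \eqref{eq:A}, the conditions
\begin{equation}\label{eq:region}
\begin{cases}
H(U)\le C(a_{11})&\text{if }a_{21}=0,\\
H(U|V)\le C(a_{11})\ \text{ and }\ H(U,V)\le C(D_1)&\text{if }a_{21}\ge a_{22},
\end{cases}
\end{equation}
together with their mirror image, are necessary for reliable communication. Their strict forms are sufficient.
\end{theorem}

The negation of \eqref{eq:B} is Carleial's very strong interference condition \cite{Carleial} with strict inequalities. When both cross links are strong, \eqref{eq:region} is Theorem~\ref{th:old}. Thus the entropy conditions of that theorem remain correct under very strong interference, but separate coding does not attain them.

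We first prove a converse for separate coding and an achievability result for joint coding. We then compare the two in each range of gains.

\subsection{Converse}

Put $\lambda=\min\{1,a_{21}/a_{22}\}$ and $\mu=\min\{1,a_{11}/a_{12}\}$, with $\mu=1$ if $a_{12}=0$.

\begin{lemma}\label{lem:chan}
Every $R\in\cC$ satisfies the following inequalities and their mirror images:
\begin{align}
T_1+\lambda R_{22}&\le C(D_1),& T_1+\mu R_{12}&\le C(D_1),\label{eq:c1}\\
R_{10}+R_{11}+\mu R_{12}&\le C(a_{11}),& R_{10}+R_{12}&\le C(a_{12}).\label{eq:c2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let the phases be independent and uniform, and condition on them throughout. For $i,k\in\{1,2\}$, let $M_{ik}^c$ denote the eight messages other than $M_{ik}$, and put
\[
\varphi_{ik}(\gamma)=I(\bX_i;\sqrt\gamma\,\bX_i+\bZ|M_{ik}^c).
\]
Given $M_{ik}^c$, the input of the other transmitter is known. Hence $I(M_{ik};\bY_l|M_{ik}^c)=\varphi_{ik}(a_{il})$ for $l=1,2$. Fano's inequality at receiver 2 and \eqref{eq:conc} give
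\[
\varphi_{22}(a_{21})\ge n\lambda R_{22}-o(n),\qquad \varphi_{12}(a_{11})\ge n\mu R_{12}-o(n).
\]
By \eqref{eq:sum}, the chain rule and Fano's inequality at receiver 1,
\[
nC(D_1)\ge I(M_{22}^c;\bY_1)+\varphi_{22}(a_{21})\ge nT_1+n\lambda R_{22}-o(n).
\]
Using $M_{12}$ in place of $M_{22}$ gives the other half of \eqref{eq:c1}.

Let $M'$ consist of all messages known to transmitter 2. Then
\[
nC(a_{11})\ge I(M_{10},M_{11};\bY_1|M')+\varphi_{12}(a_{11}),\qquad nC(a_{12})\ge I(M_{10},M_{12};\bY_2|M').
\]
Fano's inequality now gives \eqref{eq:c2}.
\end{IEEEproof}

In the next lemma, $w_k$ is the rate that receiver $k$ obtains from the other transmitter but that says nothing about its own source.

\begin{lemma}\label{lem:src}
Suppose that $(U,V,K)$ satisfies the hypotheses of Lemma~\ref{lem:sdpi}. For every $R\in\cR(U,V)$ there are $w_1,w_2\ge0$ for which the following inequalities and their mirror images hold:
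\begin{align}
H(U)+w_1&\le T_1,\label{eq:s1}\\
H(V|U)&\le R_{22}+w_1,\label{eq:s2}\\
H(U|K)&\le R_{10}+R_{11}+w_1/q,\label{eq:s3}\\
H(V|K)&\le R_{22}+R_{10}+R_{12}+\min\{R_{20},w_1/q\},\label{eq:s4}\\
H(V|K)&\le R_{22}+\big(w_1+(1-q)w_2\big)/q,\label{eq:s5}\\
H(U,V|K)&\le\textstyle\sum_{i=1}^2\sum_{k=0}^2R_{ik}.\label{eq:s6}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $w_k\le T_k$, the conclusion passes to the closure. So consider a sequence of source codes of rate $R$. Let $O_1=(M_{10},M_{12})$ and $O_2=(M_{20},M_{21})$. Along a subsequence, define
\[
w_1=\lim\tfrac1nH(O_2|\bU),\qquad w_2=\lim\tfrac1nH(O_1|\bV).
\]
Let $M_0$ be the version computed by encoder 2. Fano's inequality gives $H(M_0|\bU)=o(n)$. By Lemma~\ref{lem:sdpi},
\begin{equation}\label{eq:waste}
H(M_0|\bK)=o(n),\quad H(O_2|\bK)\le nw_1/q+o(n),\quad H(O_1|\bK)\le nw_2/q+o(n).
\end{equation}

Let $M$ be the collection of indices delivered to receiver 1. Then $H(M)=I(M;\bU)+H(M|\bU)\ge nH(U)+H(O_2|\bU)-o(n)$, which gives \eqref{eq:s1}.

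Up to conditional entropy $o(n)$, $\bU$ is determined by $(M_0,O_2,M_{10},M_{11})$, and $\bV$ is determined by $(M_0,O_1,M_{20},M_{22})$. Conditioning the second statement on $\bU$, of which $O_1$ is a function, gives \eqref{eq:s2}. Conditioning both statements on $\bK$ and using \eqref{eq:waste} gives \eqref{eq:s3}, \eqref{eq:s4} and \eqref{eq:s6}. Finally,
\begin{align*}
nH(V|K)&=I(\bV;O_1|\bK)+H(\bV|O_1,\bK)\\
&\le H(O_1|\bK)-H(O_1|\bV)+H(O_2|\bK)+nR_{22}+o(n),
\end{align*}
and \eqref{eq:waste} gives \eqref{eq:s5}.
\end{IEEEproof}

Put $\Delta_1=C(D_1)-H(U)$ and $\Delta_2=C(D_2)-H(V)$. If a pair satisfying \eqref{eq:noisy} is separable, then \eqref{eq:c1} and \eqref{eq:s1} give
\begin{equation}\label{eq:slack}
w_1+\lambda R_{22}\le\Delta_1,\qquad\mu R_{12}\le\Delta_1,
\end{equation}
together with the mirror images.

\subsection{Achievability}

Let $K_1$ be a function of $U$, and let $K_2$ and $B\in\{-1,0,1\}$ be functions of $V$. Fix $\varepsilon,\beta_1,\beta_2\in[0,1]$, and put $\psi(B)=\sqrt{1-\varepsilon B^2}+j\sqrt\varepsilon\,B$. With $W_1,\dots,W_4$ i.i.d.\ $\CN(0,1)$ and independent of the sources, let
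\begin{equation}\label{eq:inputs}
X_1=\sqrt{1-\beta_1}\,W_1+\sqrt{\beta_1}\,W_3,\qquad X_2=\sqrt{1-\beta_2}\,\psi(B)W_2+\sqrt{\beta_2}\,W_4.
\end{equation}
The letter $B$ is sent uncoded, as a rotation of $W_2$. Since $|\psi(B)|=1$, each output $Y_k$ is still exactly $\CN(0,1+D_k)$.

Define the labels $(L_1,L_2,L_3,L_4)=(K_1,K_2,U,V)$, and let $\Gamma_m=(L_m,W_m)$. Receiver $k$ decodes the labels in a set $\cS_k\subseteq\{1,2,3,4\}$, where $3\in\cS_1$ and $4\in\cS_2$. Call a proper subset $\cT$ of $\cS_k$ {\em closed} if no $L_m$ with $m\in\cS_k\setminus\cT$ is a function of $L_\cT$.

\begin{lemma}\label{lem:joint}
The pair $(U,V)$ can be reliably sent over the PI-IC if, for $k=1,2$ and every closed $\cT\subsetneq\cS_k$,
\begin{equation}\label{eq:joint}
H(L_{\cS_k}|L_\cT)<I(\Gamma_{\cS_k};Y_k|\Gamma_\cT).
\end{equation}
The right side does not depend on $\Bt$.
\end{lemma}

\begin{IEEEproof}
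At either receiver, the phases can be absorbed into the circularly symmetric variables $W_m$. This proves the last claim. The right side of \eqref{eq:joint} equals $I(X;Y_k|\Gamma_\cT)-I(X;Y_k|\Gamma_{\cS_k})$, where $X=Y_k-Z_k$. It is therefore continuous under a common scaling of the inputs. Scale the inputs down slightly, keeping a margin $2\delta>0$ in every inequality.

{\em Encoding}: For each $m$ and each sequence $\bm\ell_m$ of values of $L_m$, draw an independent codeword $\mathbf W_m(\bm\ell_m)$ with i.i.d.\ $\CN(0,1)$ entries. The transmitters apply the scaled form of \eqref{eq:inputs} letter by letter. An input of energy greater than $n$ is replaced by zero. This has exponentially small probability, and we count it as an error.

{\em Decoding}: Fix $k$ and $\Bt$, and write $\cS=\cS_k$. A candidate is a tuple $\bm\ell_\cS$ of label sequences that has positive probability. Let $\bm\gamma_\cS$ denote the candidate together with its codewords. Let $f(\by|\cdot)$ denote the $n$-fold products of the single-letter conditional densities of $Y_k$. The receiver looks for the unique candidate such that
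\begin{equation}\label{eq:test}
p(\bm\ell_\cS|\bm\ell_\cT)\,\frac{f(\by|\bm\gamma_\cS)}{f(\by|\bm\gamma_\cT)}\ge e^{n\delta}\quad\text{for every closed }\cT.
\end{equation}

For the true candidate, the logarithm of the left side is a sum of $n$ i.i.d.\ terms with mean at least $2\delta$. Their law does not depend on $\Bt$. The densities are finite Gaussian mixtures, so each term is bounded in absolute value by a constant times $1+|Y_k|^2+\sum_m|W_m|^2$. By Markov's inequality for the sixth moment, the true candidate fails with probability $O(n^{-3})$.

The set of labels on which a false candidate agrees with the truth is a closed set $\cT$. Its codewords outside $\cT$ are independent of the sources, the true codewords and $\bY_k$. Given these, Markov's inequality bounds the probability that it passes the test for $\cT$ by
\[
e^{-n\delta}\,p(\bm\ell_\cS|\bm\ell_\cT)\,\Ex[f(\by|\bm\gamma_\cS)]/f(\by|\bm\gamma_\cT),
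\]
where the expectation is over its codewords outside $\cT$. These bounds sum to at most $e^{-n\delta}$ for each $\cT$. The ensemble error probability is thus $O(n^{-3})$, uniformly in $\Bt$.

{\em One code for all phases}: For each receiver, take a grid of $n^2$ values of $(\theta_{1k},\theta_{2k})$ with spacing $2\pi/n$. Some codebook has error probabilities that sum to $O(1/n)$ over both grids. For an arbitrary $\Bt$, use the decoder of the nearest grid point. The inputs have norm at most $\sqrt n$, so the noiseless received vector moves by $O(n^{-1/2})$. The output law therefore changes by $O(n^{-1/2})$ in total variation.
\end{IEEEproof}

We record two special cases.

{\em Scheme I}: Let $\beta_1=\beta_2=1$. Receiver $k$ can decode both sources, with $\cS_k=\{3,4\}$, if
\begin{equation}\label{eq:mac}
H(U|V)<C(a_{1k}),\qquad H(V|U)<C(a_{2k}),\qquad H(U,V)<C(D_k).
\end{equation}
A receiver without interference can decode its own source alone if the entropy of that source is below $C(a_{kk})$. The same proof applies when $\bU,\bV$ are replaced by independent uniform messages of rates $R_1,R_2$. The left sides of \eqref{eq:mac} then become $R_1$, $R_2$ and $R_1+R_2$.

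{\em Scheme II}: Let $K_1=K_2=K$, and suppose that $B^2$ is a function of $K$. Given $K$, only the imaginary part of $\psi(B)$ is unknown. The chain rule gives
\begin{align}
F_k&:=I(\Gamma_3,\Gamma_4;Y_k|\Gamma_1,\Gamma_2)=C(\beta_1a_{1k}+\beta_2a_{2k})+J_K\!\left(\frac{\varepsilon(1-\beta_2)a_{2k}}{1+\beta_1a_{1k}+\beta_2a_{2k}}\right),\label{eq:F}\\
G_k&:=I(\Gamma_4;Y_k|\Gamma_1,\Gamma_2,\Gamma_3)=C(\beta_2a_{2k})+J_U\!\left(\frac{\varepsilon(1-\beta_2)a_{2k}}{1+\beta_2a_{2k}}\right).\label{eq:G}
\end{align}
Also, $I(\Gamma_1,\dots,\Gamma_4;Y_k)=C(D_k)$ and $I(\Gamma_3;Y_k|\Gamma_1,\Gamma_2,\Gamma_4)=C(\beta_1a_{1k})$. Every nonempty closed set contains $\{1,2\}$. Hence receiver 1, with $\cS_1=\{1,2,3\}$, succeeds if
\begin{equation}\label{eq:r1}
\Delta_1>G_1,\qquad H(U|K)<F_1-G_1.
\end{equation}
Receiver 2, with $\cS_2=\{1,2,4\}$, succeeds if
\begin{equation}\label{eq:r2}
\Delta_2>C(\beta_1a_{12}),\qquad H(V|K)<F_2-C(\beta_1a_{12}).
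\end{equation}
Alternatively, with $\cS_2=\{1,2,3,4\}$, it succeeds if
\begin{equation}\label{eq:r2all}
H(U,V)<C(D_2),\quad H(U,V|K)<F_2,\quad H(U|V)<C(\beta_1a_{12}),\quad H(V|U)<G_2.
\end{equation}

\subsection{Gains for Which Separation Is Optimal}

Assume \eqref{eq:A}. Consider a reliable sequence of joint codes, and condition on independent uniform phases. Fano's inequality gives $H(U)\le C(D_1)$ and $H(U|V)\le C(a_{11})$. If $a_{21}\ge a_{22}$, then $I(\bV;\bY_2|\bU)\le I(\bV;\bY_1|\bU)$, because $\bX_1$ can be subtracted from both outputs. In that case, by \eqref{eq:sum},
\[
nH(U,V)-o(n)\le I(\bU;\bY_1)+I(\bV;\bY_2|\bU)\le I(\bU,\bV;\bY_1)\le nC(D_1).
\]
So \eqref{eq:region} and its mirror image are necessary. Their strict forms imply the conditions of Scheme I, in which each receiver with a strong cross link decodes both sources. They are therefore sufficient.

Now assume \eqref{eq:B} as well. We show that \eqref{eq:region} and its mirror image imply separability. All rates not mentioned are zero.
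\begin{itemize}
\item If both cross links are absent, take $R_{11}=H(U)$ and $R_{22}=H(V)$.
\item If $a_{12}=0$ and $a_{21}\ge a_{22}$, take $R_{11}=H(U|V)$ and $R_{20}=H(V)$. The mirror case is the same.
\item If both cross links are strong, then \eqref{eq:B} says that $\min_kC(D_k)\le C(a_{11})+C(a_{22})$. Hence
\[
H(U|V)+H(V|U)\le H(U,V)\le C(a_{11})+C(a_{22}).
\]
So we can take $R_{10}\in[H(U|V),C(a_{11})]$ and $R_{20}\in[H(V|U),C(a_{22})]$ with sum $H(U,V)$.
\end{itemize}
In each case $R\in\cR(U,V)$ by the Slepian--Wolf theorem \cite{SW}, and $R\in\cC$ by the message version of Scheme I. Separation is therefore optimal.

\subsection{Gains for Which Separation Fails}

Suppose that \eqref{eq:A} or \eqref{eq:B} fails. After exchanging the users if necessary, one of the following holds:
\begin{enumerate}
\item[1a)] \eqref{eq:B} fails and $D_1\le D_2$;
\item[1b)] $a_{21}$ is weak and $a_{12}=0$;
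\item[2)] $a_{21}$ is weak, $a_{12}>0$, and $D_1<D_2$;
\item[3)] both cross links are weak and $D_1=D_2$.
\end{enumerate}
The list is complete because $D_1<D_2$ holds automatically when $a_{21}$ is weak and $a_{12}$ is strong. In each case we construct a pair that can be reliably sent and is not separable.

\medskip\noindent{\em Case 1: Very strong interference, or one-sided weak interference.} Put
\[
m=C(\min\{a_{11},a_{12}\})+C(\min\{a_{21},a_{22}\}).
\]
Here $\lambda,\mu>0$. By \eqref{eq:c2}, \eqref{eq:s4} and \eqref{eq:slack}, a separable pair that satisfies \eqref{eq:noisy} with constant $K$ has
\begin{equation}\label{eq:case1}
H(V)\le R_{10}+R_{20}+R_{22}+R_{12}\le m+(\lambda^{-1}+\mu^{-1})\Delta_1.
\end{equation}

In Case 1a, $m=C(a_{11})+C(a_{22})<C(D_1)$. Let $(U,V)$ be a $q$-perturbed pair with marginal entropy $C(D_1)-\delta$. For small $\delta>0$, inequality \eqref{eq:case1} fails for every $q\in(0,1)$. For small $q$, \eqref{eq:mac} holds at both receivers.

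In Case 1b, $m=C(a_{21})$. Fix $h$ with $m<h<\min\{C(a_{22}),C(D_1)\}$. Let $U=(S_1,A_1)$ and $V=S_2$, where $(S_1,S_2)$ is a $q$-perturbed pair with marginal entropy $h$, and $A_1$ is independent with entropy $C(D_1)-h-\delta$. Again \eqref{eq:case1} fails for small $\delta>0$. Receiver 2 can decode $\bV$, since $h<C(a_{22})$. For small $q$, \eqref{eq:mac} holds at receiver 1, since $H(A_1)<C(D_1)-C(a_{21})\le C(a_{11})$.

\medskip\noindent{\em Case 2: A weak cross link into the receiver with less total power.} Here $\lambda=a_{21}/a_{22}\in(0,1)$. We choose the sources so that a separate code must send receiver 1 a positive rate from transmitter 2, beyond the common part. This wastes a rate of order $q$. The uncoded letter in \eqref{eq:inputs} provides the same help with a loss of $o(q)$.

Let $a_*=\min\{a_{11},a_{12}\}>0$. Fix $\varepsilon\in(0,1]$ with $\varepsilon a_{22}\le1/16$. Fix a nonconstant $\pm1$-valued sign with entropy less than $C(a_*)$. Let $J$ be the function of Lemma~\ref{lem:weak} for this sign and constant $L$; it is positive for $\gamma>0$. Fix $\delta>0$ with
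\begin{equation}\label{eq:delta}
\delta<\min_{k=1,2}J\!\left(\frac{\varepsilon a_{2k}}{1+a_{1k}}\right),\qquad C(a_*)+\delta<C(D_1).
\end{equation}
Let $\pi$ be the joint law of the sign and an independent finite variable, with total entropy $C(a_*)+\delta$. All of these choices stay fixed as $q\to0$.

Let $(S_1,S_2)$ be a $q$-perturbed pair with law $\pi$, let $B$ be the sign in $S_2$, and put $h_q=H(S_2|S_1)$. Take $U=(K,S_1)$ and $V=(K,S_2)$, where $K$ is independent of $(S_1,S_2)$. By \eqref{eq:delta}, for small $q$ we can choose $H(K)$ so that
\[
\Delta_1=\lambda h_q+q^{3/2}.
\]

{\em Joint coding}: Let $\nu=\Ex[\Var(B|U)]$. We have $\Var(B|U)\le4q$. Also $\nu\le2H(B|U)\le2h_q$, because the binary entropy of $x$ is at least $2x(1-x)$. Use Scheme II with
\[
\beta_1=1,\qquad \beta_2=(h_q+q^{3/2})/a_{22}-\varepsilon\nu.
\]
Then $\beta_2>0$, since $\varepsilon a_{22}\nu\le h_q/8$, and $\beta_2=O(q\log(1/q))$. By \eqref{eq:G} and Lemma~\ref{lem:weak}, for small $q$,
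\begin{align*}
G_1&\le a_{21}(\beta_2+\varepsilon\nu)=\lambda(h_q+q^{3/2})<\Delta_1,\\
G_2&\ge a_{22}(\beta_2+\varepsilon\nu)-O(\beta_2^2+\beta_2q+q^2)=h_q+q^{3/2}-O\big(q^2\log^2(1/q)\big)>H(V|U).
\end{align*}
As $q\to0$, both $H(U|K)$ and $H(U,V|K)$ tend to $C(a_*)+\delta$, and $G_1\to0$. By \eqref{eq:F} and \eqref{eq:delta},
\[
F_k\to C(a_{1k})+J\!\left(\frac{\varepsilon a_{2k}}{1+a_{1k}}\right)>C(a_*)+\delta.
\]
Finally, $H(U,V)\to C(D_1)<C(D_2)$ and $H(U|V)\to0<C(a_{12})$. So \eqref{eq:r1} and \eqref{eq:r2all} hold for small $q$, and the pair can be reliably sent.

{\em Separate coding}: Suppose that the pair is separable. By \eqref{eq:s2} and \eqref{eq:slack},
\[
(1-\lambda)w_1+\lambda h_q\le w_1+\lambda R_{22}\le\lambda h_q+q^{3/2}.
\]
Thus $w_1/q\le\sqrt q/(1-\lambda)$ and $R_{22}\le\Delta_1/\lambda$. Combine \eqref{eq:c2} with \eqref{eq:s3} if $a_*=a_{11}$, and with \eqref{eq:s4} if $a_*=a_{12}$. Since $H(U|K)=H(V|K)=C(a_*)+\delta$, we obtain
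\[
C(a_*)+\delta\le C(a_*)+\Delta_1/\lambda+\sqrt q/(1-\lambda).
\]
This is false for small $q$.

\medskip\noindent{\em Case 3: Weak interference with equal total powers.} Let $\lambda_1=a_{12}/a_{11}$, $\lambda_2=a_{21}/a_{22}$ and $\lambda_*=\max\{\lambda_1,\lambda_2\}$. All three lie in $(0,1)$. We now use a correlation that is too weak to help a separate code, but that still lets receiver 1 predict part of its interference. Fix
\[
\rho=\frac{1-\lambda_*}{1+\lambda_*},\qquad 0<\varepsilon<\min\Big\{1,\frac{\rho^2a_{21}}{128a_{22}^2}\Big\},\qquad\sigma=\frac{\varepsilon\rho^2a_{21}}4.
\]
Then $\varepsilon a_{22}<1/16$ and $32\varepsilon^2a_{22}^2<\sigma$. Fix $b>\varepsilon$ with $b\min\{a_{11},a_{22}\}\ge\sigma+\log2$, and let $b_1=b+4\sigma/(a_{11}-a_{12})$.

Let $E$ be Bernoulli with a small parameter $\tau>0$. If $E=0$, put $B_1=B_2=0$. If $E=1$, let $B_1,B_2$ be uniform signs with correlation $\rho$. Take
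\[
K=(E,K'),\qquad U=(K,B_1,A_1),\qquad V=(K,B_2,A_2),
\]
where $K'$, $A_1$, $A_2$ and $(E,B_1,B_2)$ are independent. Condition \eqref{eq:noisy} holds with $q=1-\rho$. Choose the entropies of $A_1$, $A_2$ and $K'$ so that
\begin{equation}\label{eq:case3}
\begin{aligned}
H(U|K)&=(b_1a_{11}-\sigma)\tau,&\qquad \Delta_1&=(ba_{21}-3\sigma)\tau,\\
H(V|K)&=(ba_{22}-\sigma)\tau,& \Delta_2&=(b_1a_{12}+\sigma)\tau.
\end{aligned}
\end{equation}
This is possible for small $\tau$. Indeed, both conditional entropies are at least $H(B_i|K)=\tau\log2$. Moreover, $D_1=D_2$ means that $a_{11}-a_{12}=a_{22}-a_{21}$. So the two rows of \eqref{eq:case3} have the same sum, and they require the same value $H(K)=C(D_1)-O(\tau)$, which exceeds $H(E)$.

{\em Joint coding}: Use Scheme II with $B=B_2$, $\beta_1=b_1\tau$ and $\beta_2=(b-\varepsilon)\tau$. Here $\Var(B|K)=E$ and $\Var(B|U)=(1-\rho^2)E$. By \eqref{eq:F}, \eqref{eq:G} and Lemma~\ref{lem:weak},
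\[
G_1\le(ba_{21}-4\sigma)\tau,\qquad F_k\ge(b_1a_{1k}+ba_{2k}-32\varepsilon^2a_{22}^2)\tau-O(\tau^2).
\]
Also $C(\beta_1a_{12})\le b_1a_{12}\tau$. Since $32\varepsilon^2a_{22}^2<\sigma$, comparison with \eqref{eq:case3} shows that \eqref{eq:r1} and \eqref{eq:r2} hold for small $\tau$. The pair can be reliably sent.

{\em Separate coding}: Suppose that the pair is separable. By \eqref{eq:s5} and \eqref{eq:slack},
\[
\Delta_1\ge\lambda_2H(V|K)+w_1-\lambda_*\frac{w_1+\rho w_2}{1-\rho}.
\]
Add the mirror image. Since $\lambda_*(1+\rho)/(1-\rho)=1$, the terms in $w_1$ and $w_2$ cancel, and
\[
\Delta_1+\Delta_2-\lambda_1H(U|K)-\lambda_2H(V|K)\ge0.
\]
By \eqref{eq:case3}, the left side equals $(\lambda_1+\lambda_2-2)\sigma\tau<0$. This contradiction completes the proof of Theorem~\ref{th:ic}.

\medskip
The loss can be substantial, even within the range of Theorem~\ref{th:old}.

\begin{corollary}\label{cor:low}
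Fix $\kappa\in[1,3/2)$. Let $a_{11}=a_{22}=s$ and $a_{12}=a_{21}=2s$. For all sufficiently small $s>0$, there is a pair that can be reliably sent over the PI-IC and has $\cR(U,V)\cap\kappa\cC=\emptyset$.
\end{corollary}

\begin{IEEEproof}
For small $s$, choose $h$ with $2\kappa C(s)<h<C(3s)$. By \eqref{eq:mac}, a $q$-perturbed pair with marginal entropy $h$ can be reliably sent when $q$ is small. Suppose that $R\in\cR(U,V)\cap\kappa\cC$. Here $\mu=1/2$, so \eqref{eq:s4}, \eqref{eq:c2} and their mirror images give
\[
2h\le2(R_{10}+R_{11}+R_{12}/2)+2(R_{20}+R_{22}+R_{21}/2)\le4\kappa C(s).
\]
This contradicts the choice of $h$.
\end{IEEEproof}

\section{Interference Relay Channel}\label{sec:irc}

The same factor appears at high signal-to-noise ratio, and a relay with fixed links to the receivers does not remove it. The case $a_{r1}=a_{r2}=0$ of the next theorem is the PI-IC.

\begin{theorem}\label{th:irc}
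{\em Separation over a PI-IRC}: Fix $a_{r1},a_{r2}\ge0$ and $\kappa\in[1,3/2)$. Let $a_{11}=a_{22}=s^2$ and $a_{12}=a_{21}=s$, and let $a_{1r},a_{2r}$ be arbitrary. For all sufficiently large $s$, there is a pair that can be reliably sent over the PI-IRC and has $\cR(U,V)\cap\kappa\cC=\emptyset$.
\end{theorem}

Let $s>2$ and $h=\log(s/2)$. Take $U=(S_1,A_1)$ and $V=(S_2,A_2)$. Here $(S_1,S_2)$ is a $q$-perturbed pair with marginal entropy $h$. The variables $A_1,A_2$ each have entropy $h$, and are independent of each other and of the pair. Then $H(U,V)\ge3h$, and \eqref{eq:noisy} holds with constant $K$.

\subsection{Converse}

We adapt the genie argument of \cite{ETW}, in the form given for crossed messages in \cite{HCJ}.

\begin{lemma}\label{lem:genie}
For the channel of Theorem~\ref{th:irc}, every $R\in\cC$ satisfies
\[
\sum_{i=1}^2\sum_{k=0}^2R_{ik}\le2C(3s)+C(2a_{r1})+C(2a_{r2}).
\]
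\end{lemma}

\begin{IEEEproof}
Set all phases to zero. Write $\bZ_k=\bZ_k'+\bZ_k''$, with independent Gaussian parts of variance $1/2$. Define
\[
\bQ_1=\sqrt s\,\bX_1+\bZ_2',\quad \bQ_2=\sqrt s\,\bX_2+\bZ_1',\quad \bY_1'=s\bX_1+\bQ_2,\quad \bY_1''=\sqrt{a_{r1}}\,\bX_r+\bZ_1''.
\]
Then $\bY_1=\bY_1'+\bY_1''$. Give $(\bY_1',\bY_1'',\bQ_1,M_0,M_{12})$ to receiver 1. The noise $\bZ_1''$ is independent of the messages and of $(\bX_r,\bY_1',\bQ_1)$ jointly. So $\bY_1''$ adds at most $h(\bY_1'')-h(\bZ_1'')\le nC(2a_{r1})$ to the mutual information. By Fano's inequality,
\begin{align*}
&n(R_{10}+R_{11}+R_{20}+R_{21})-nC(2a_{r1})-o(n)\\
&\qquad\le I(M_{10},M_{11},M_{20},M_{21};\bY_1',\bQ_1|M_0,M_{12})\\
&\qquad\le h(\bQ_1|M_0,M_{12})+h(\bY_1'|\bQ_1)-h(\bQ_2|M_0,M_{20},M_{21})-h(\bZ_2').
\end{align*}
The vector $\bY_1'-\sqrt s\,\bQ_1=\sqrt s\,\bX_2+\bZ_1'-\sqrt s\,\bZ_2'$ has average power at most $(1+3s)/2$. Hence $h(\bY_1'|\bQ_1)-h(\bZ_2')\le nC(3s)$.

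Now add the mirror image. The remaining entropies combine to
\[
I(M_{10};\bQ_1|M_0,M_{12})+I(M_{20};\bQ_2|M_0,M_{21})\le n(R_{10}+R_{20})+o(n).
\]
The rates $R_{10}$ and $R_{20}$ occur twice on the left side of the sum, so the lemma follows.
\end{IEEEproof}

If $\cR(U,V)$ meets $\kappa\cC$, then \eqref{eq:s6} and Lemma~\ref{lem:genie} give
\[
3\log(s/2)\le\kappa\big[2C(3s)+C(2a_{r1})+C(2a_{r2})\big].
\]
Since $\kappa<3/2$, this fails for large $s$, whatever the value of $q$.

\subsection{Achievability}

Keep the relay silent. Apply Lemma~\ref{lem:joint} with $K_i=S_i$, $\beta_i=1/s$, $\varepsilon=0$, $\cS_1=\{1,2,3\}$ and $\cS_2=\{1,2,4\}$. At receiver 1, the signals $W_1,W_2,W_3,W_4$ arrive with powers $s^2-s$, $s-1$, $s$ and $1$, and $W_4$ acts as noise. The closed sets are $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$ and $\{1,3\}$. With $h_q=H(S_2|S_1)$, the corresponding conditions \eqref{eq:joint} are
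\begin{gather*}
2h+h_q<C\Big(\frac{s^2+s-1}2\Big),\qquad h+h_q<C\Big(\frac{2s-1}2\Big),\qquad h+h_q<C\Big(\frac{s^2}2\Big),\\
h<C\Big(\frac s2\Big),\qquad h_q<C\Big(\frac{s-1}2\Big).
\end{gather*}
Since $h=\log(s/2)$, all five hold for small $q$. Receiver 2 is symmetric. This completes the proof of Theorem~\ref{th:irc}.

\section{Conclusion}\label{sec:con}

Phase incoherence does not by itself make separation optimal. For the PI-IC with nonzero direct gains, separation is optimal exactly under \eqref{eq:A} and \eqref{eq:B}. For suitable gains, it loses any prescribed factor below $3/2$ on both the PI-IC and the PI-IRC. For the PI-UNCC-MARC, it is optimal whenever $a_1>0$.

\begin{remark}
Theorem~\ref{th:ic} and Corollary~\ref{cor:low} also hold for ergodic fading, in which the phases are uniform, independent across links and time, and known to the receivers only. The converses use the phases only through \eqref{eq:sum} and through the receivers' ability to undo a rotation. In Lemma~\ref{lem:joint}, the phases become part of the channel output, and no grid is needed.
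\end{remark}

We have not decided the conjecture of \cite{SAM} for the MARC with causal cooperation, and we have not classified all gains of the PI-IRC. We also do not know whether $3/2$ is the largest factor that separation can lose on the PI-IC.

\end{document}
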